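\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathds{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{objective}{Objective}
\newtheorem{remark}{Remark}

\begin{document}

\title{Droop control of DC grids: sharp bounds against\\ centralized use of prosumers' flexibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, droop control is compared at the steady-state with arbitrary centralized control in islanded Direct Current (DC) grids with random constant-current loads. Each prosumer sets a budget on the root-mean-square (rms) flexibility it provides, and we suppose that some centralized policy respects all budgets and a common voltage band. Firstly, for an rms band, we prove that locally tuned linear droop meets $a$ times the band and $b$ times every budget, on every network, whenever $b>1$ and $a\ge 1+b/\sqrt{b^2-1}$. No monotone droop curves guarantee any other pair. Secondly, we consider a hard band, with positive budgets and rms imbalances at most $\Gamma$ times the budgets. For log-concave demand and any fixed $b>1$, the worst-case band factor needed by monotone droop has order exactly $\log\log\Gamma$. Thirdly, for arbitrary demand with imbalances almost surely at most $\Gamma$ times the budgets, the order is exactly $\log\Gamma$. None of the guarantees depends on the number of prosumers, the topology or the line resistances. The proposed droop curves are realized by a local controller, whose convergence is proved for resistive-inductive lines.
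\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{nergy} communities that run on renewable sources depend on the flexibility of their members, and the members decide how much of it they offer. Cucuzzella \emph{et al.} \cite{source} brought this fact into the control of DC grids. They estimate acceptable levels of flexibility from personal values, and they distinguish what is technically possible from what is socially feasible. They also treat the voltage band as a resource, since current can be shared only by creating voltage differences. Their primal-dual controller allocates flexibility and voltage through a communication network, as do consensus-based schemes (see for instance \cite{Nasirian,Zhao,Skaga}).

The alternative is droop control, in which each prosumer responds to its own voltage. The usual reason for adding communication is that droop trades voltage regulation against current sharing \cite{Andreasson14}. However, Kirchhoff's laws impose such a trade-off on every controller. In this paper we determine how much of the loss is due to droop itself. More precisely, if a specification is socially feasible for a planner who sees and controls everything, by how much must it be relaxed to become feasible for droop?

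In the literature, the closest results are those of Cavraro, Bolognani, Carli and Zampieri \cite{Cavraro,Bolognani}. For reactive power control in distribution grids, they show that a broad class of local controllers can settle at infeasible voltages, while networked controllers reach feasibility. For a given network, local or partially networked controllers can be optimized numerically \cite{Baker,Lin,Kazi}, and their gap to full information can be computed or bounded \cite{Lin,Kazi}. The transient $\mathcal H_2$ voltage deviation per node under droop is bounded uniformly in the network size \cite{Andreasson16}, and the benefits of nonlinear droop curves are studied in \cite{Chen}. In frequency control, local laws attain or approach the economic dispatch \cite{Dorfler,Zhang}, but there the steady-state frequency is a signal common to all nodes. To our knowledge, no earlier result compares droop with the best centralized policy under random demand, prosumer by prosumer, on all networks and with a matching lower bound.

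Let $a$ and $b$ denote the factors by which the voltage band and the rms flexibility budgets are enlarged. Our contributions, for the linear grid model of \cite{source}, are the following:
\begin{itemize}
\item[(1)] For an rms band, monotone droop can guarantee $(a,b)$ on all feasible instances if and only if
\begin{equation}\label{eq:frontier}
a>2,\quad b>1,\quad \frac{1}{(a-1)^2}+\frac{1}{b^2}\le 1
\end{equation}
(Theorems \ref{th:rms} and \ref{th:rmslow}). For example, $a=b=2.14$ suffices. The guarantee holds for every demand distribution with finite variance. It is attained by linear droop, with gains tuned from local rms voltages only.
\item[(2)] For a hard band, let all budgets be positive, and let $\Gamma$ bound the ratio of rms imbalance to budget. If the demand is log-concave, e.g., Gaussian with any mean and correlation, then the optimal worst-case factor for each fixed $b>1$ is $a=\Theta(\log\log\Gamma)$ (Theorems \ref{th:loglog} and \ref{th:hardlow}). It is attained by an explicit curve that uses no network data.
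\item[(3)] For arbitrary demand whose ratio to the budgets is almost surely at most $\Gamma$, the optimal worst-case factor is $a=\Theta(\log\Gamma)$ (Theorems \ref{th:log} and \ref{th:hardlow}).
\end{itemize}
These results concern the steady-state. The lower bounds cover monotone static characteristics, even if these are designed with full knowledge of the grid. They do not cover controllers that signal to each other through the voltages. Comparing a simple rule that has extra resources with an optimum that has not is known as resource augmentation, see for instance \cite{Roughgarden}.

The paper is organized as follows. Section \ref{sec:model} presents the grid and realizes droop curves on it, and Section \ref{sec:pf} formulates the comparison. The guarantees are proved in Section \ref{sec:controller} and their optimality in Section \ref{sec:lower}. Section \ref{sec:conclusions} concludes.

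{\bf Notation}. For real random variables, $\langle X,Y\rangle:=\E[XY]$ and $\|X\|:=\langle X,X\rangle^{1/2}$. The vector of ones is $\one$, and $\mathbf 1\{\cdot\}$ is an indicator. Inequalities between vectors or matrices are entrywise. Subscripts $S$ and $S^c$ select the indices in a set and in its complement. The symbol $c(b)$ denotes a constant that depends only on $b$.

\section{DC Smart Grid}\label{sec:model}
We consider prosumers $\cV=\{1,\dots,n\}$ on a connected graph with incidence matrix $\mathcal B$. The model is that of \cite{source}, with an additional uncontrolled net injection $I_g\in\R^n$:
\begin{subequations}\label{eq:plant}
\begin{align}
L_s\dot I_s&=-R_sI_s-V+u_s\\
L\dot I&=-RI-\mathcal B^\top V\\
C\dot V&=I_s+\mathcal BI-I_lu_l+I_g .
\end{align}
\end{subequations}
Here $I_s$, $I$ and $V$ are the generated currents, line currents and voltages. The matrices $L_s,R_s,L,R,C$ and the load demand $I_l$ are diagonal with positive diagonal entries. The input $u_s$ is unconstrained, while $u_{li}\in[u_{li}^{\min},1]$. The Laplacian of the grid is $\cL:=\mathcal BR^{-1}\mathcal B^\top$.

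The \emph{contribution} $p:=I_s+I_l(\one-u_l)$ is the sum of generation and load reduction. Given a schedule $\hat p$ and desired voltages $V_d$, define the \emph{effort}, the voltage deviation and the \emph{imbalance} by
\[
r:=p-\hat p,\quad v:=V-V_d,\quad \xi:=I_l\one-I_g-\hat p+\cL V_d .
\]
Whatever the controller, a steady-state of \eqref{eq:plant} satisfies
\begin{equation}\label{eq:balance}
r=\xi+\cL v .
\end{equation}

Let $\cA\subseteq\cV$ be a nonempty set of \emph{flexible} prosumers. Droop control imposes $r_i=-\beta_i(v_i)$, with $\beta_i\equiv0$ for $i\notin\cA$. We call $\beta_i$ \emph{regular} if it is an odd, strictly increasing, locally Lipschitz bijection from an open interval $\mathcal D_i$ onto $\R$. If $\beta_i$ is regular for all $i\in\cA$, then \eqref{eq:balance} has exactly one solution $\overline v$. Indeed, as in \cite{Farivar}, the solutions are the critical points of
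\[
\tfrac12v^\top\cL v+\xi^\top v+\sum_{i\in\cA}\int_0^{v_i}\beta_i(x)\,dx .
\]
This function is strictly convex and coercive, and its slope is unbounded at the ends of each $\mathcal D_i$.

To realize such curves, let $\pi_{ci},\pi_{ui}$ be the cost and utility coefficients of \cite{source}, and let $\pi_i:=\pi_{ci}+\pi_{ui}>0$. Put $p_i^d:=\hat p_i-\beta_i(v_i)$, let $\chi_i$ be the projection of $\pi_{ui}p_i^d/\pi_i$ onto $[0,I_{li}(1-u_{li}^{\min})]$, and put $I_{si}^d:=p_i^d-\chi_i$. For $\nu>0$, choose
\begin{subequations}\label{eq:controller}
\begin{align}
u_{li}&=1-\chi_i/I_{li}\\
u_{si}&=V_i+R_{si}I_{si}+L_{si}\big(\dot I_{si}^d-\nu(I_{si}-I_{si}^d)\big).
\end{align}
\end{subequations}
This law uses only $I_{si}$, $V_i$, $\dot V_i$ and local parameters. It respects the bounds on $u_{li}$ by construction.

\begin{proposition}{\bf (Realization of droop)}.\label{prop:stab}
Let $I_l,I_g,\hat p$ be constant. Let $\beta_i$ be regular and $v_i(0)\in\mathcal D_i$ for all $i\in\cA$. Then the solution to \eqref{eq:plant}, \eqref{eq:controller} satisfies $v_i(t)\in\mathcal D_i$ for all $t\ge0$ and $i\in\cA$, and it converges to the steady-state determined by $\overline v$.
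\end{proposition}
\begin{IEEEproof}
The error $e:=I_s-I_s^d$ obeys $\dot e=-\nu e$. Let tildes denote deviations from the steady-state. Then
\[
C\dot{\tilde v}=\mathcal B\tilde I-\beta(v)+\beta(\overline v)+e,\qquad L\dot{\tilde I}=-R\tilde I-\mathcal B^\top\tilde v .
\]
The storage function $\mathcal S:=\frac12(\tilde v^\top C\tilde v+\tilde I^\top L\tilde I)$ satisfies
\[
\dot{\mathcal S}=-\tilde I^\top R\tilde I-\tilde v^\top(\beta(v)-\beta(\overline v))+\tilde v^\top e\le\tilde v^\top e .
\]
Since $e$ is integrable, $\mathcal S$ is bounded. Hence $C_i\dot v_i+\beta_i(v_i)$ is bounded, so $v_i$ stays in a compact subset of $\mathcal D_i$. The solution therefore exists for all times, and $\mathcal S$ converges. On the $\omega$-limit set, which is invariant, $e=0$ and $\dot{\mathcal S}=0$. There $\tilde I=0$ and $\tilde v_i=0$ for $i\in\cA$. It follows that $\mathcal B^\top\tilde v=0$, and so $\tilde v=0$.
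\end{IEEEproof}

\section{Problem Formulation}\label{sec:pf}
\subsection{Prosumers' flexibility budgets}
From now on, $\xi$ is a square-integrable random vector that describes the operating conditions. Prosumer $i$ accepts an effort with $\|r_i\|\le\rho_i$. The budget $\rho_i\ge0$ reflects its equipment and its motives, and we assume that $\cA=\{i:\rho_i>0\}$ is nonempty. An \emph{instance} consists of $\cL$, the distribution of $\xi$, the budgets and a band $\delta>0$. A \emph{policy} is any pair $(v,r)$ of square-integrable random vectors satisfying \eqref{eq:balance}. Policies thus include the steady-states of centralized and distributed controllers.

\begin{definition}{\bf (Social feasibility)}.
An instance is \emph{rms-feasible} if some policy $(v^\ast,r^\ast)$ satisfies $\|r_i^\ast\|\le\rho_i$ and $\|v_i^\ast\|\le\delta$ for all $i$. It is \emph{hard-feasible} if some such policy also satisfies $|v_i^\ast|\le\delta$ almost surely for all $i$.
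\end{definition}

\subsection{Droop schemes}
A \emph{droop scheme} imposes $r_i=0$ for $i\notin\cA$ and $-r_i\in\beta_i(v_i)$ for $i\in\cA$. Here $\beta_i$ is any maximal monotone graph, so that deadbands, saturations and voltage clamps are allowed. The graph may be designed from the whole instance. It may also vary with the local imbalance $\xi_i$ and the total imbalance $\one^\top\xi$. Our lower bounds hold for this entire class, while our designs use fixed regular curves.

\begin{objective}{\bf (Achieving $(a,b)$)}.
The scheme admits a steady-state that is a measurable function of $\xi$, and every such steady-state satisfies, for all $i$,
\[
\|r_i\|\le b\rho_i\quad\text{and}\quad\|v_i\|\le a\delta .
\]
We say that $(a,b)$ is achieved \emph{with a hard band} if, moreover, $|v_i|\le a\delta$ almost surely.
\end{objective}

\subsection{Relation with welfare}
In the welfare problem of \cite{source} without load bounds, the cheapest split of $p_i$ between generation and load reduction costs $p_i^2/(2\pi_i)$. Take $\hat p_i=\hat\lambda\pi_i$. Since $\one^\top r=\one^\top\xi$, the total cost equals
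\begin{equation}\label{eq:J}
J(r):=\sum_{i\in\cV}\frac{r_i^2}{2\pi_i}
\end{equation}
plus a term that no policy can change. For $\hat\lambda=0$, $J$ is the total cost. If $\hat\lambda$ is matched to the total demand, so that $\one^\top\xi=0$, then $J$ is the loss with respect to ideal current sharing. With the budgets $\rho_i=\|r_i^\ast\|$ of any given policy, achieving $(a,b)$ implies $\E J(r)\le b^2\,\E J(r^\ast)$.

\section{Local Droop Controller}\label{sec:controller}
In this section, $(v^\ast,r^\ast)$ is a policy that certifies feasibility, $(v,r)$ is the droop steady-state, and $w:=v-v^\ast$. From \eqref{eq:balance},
\begin{equation}\label{eq:w}
\cL w=r-r^\ast .
\end{equation}

\begin{lemma}{\bf (Maximum principle in expectation)}.\label{lem:max}
Let $F(x)=x^2/2$, or let $F$ be convex and continuously differentiable and $w$ be bounded. Then $\E F(w_j)$ is maximized over $j\in\cV$ at some $i\in\cA$, and $\langle F'(w_i),r_i-r_i^\ast\rangle\ge0$.
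\end{lemma}
\begin{IEEEproof}
By \eqref{eq:w} and convexity,
\[
\langle F'(w_i),r_i-r_i^\ast\rangle\ge\sum_{j\ne i}|\cL_{ij}|\big(\E F(w_i)-\E F(w_j)\big).
\]
The right side is nonnegative at any maximizer $i$. If $i\notin\cA$, the left side is zero, so all neighbors of $i$ are maximizers too. As the graph is connected, some maximizer lies in $\cA$.
\end{IEEEproof}

\subsection{Rms voltage band}
For $b>1$, put $a_b:=1+b/\sqrt{b^2-1}$ and $\eta:=(a_b-2)\delta>0$. For $m\in[\eta,\infty)^{\cA}$, let $v(m)$ be the steady-state under the linear droop
\begin{equation}\label{eq:linear}
\beta_i(x)=b\rho_ix/m_i .
\end{equation}
In each round, every flexible prosumer evaluates its own rms voltage deviation and updates
\begin{equation}\label{eq:tuning}
m_i^{t+1}=\max\{\eta,\|v_i(m^t)\|\}.
\end{equation}
This rule requires no model of the network or of the demand. It is a form of iteratively reweighted least squares, and the descent argument below is the standard one for that method \cite{Beck}.

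\begin{theorem}{\bf (Self-tuned linear droop)}.\label{th:rms}
Let the instance be rms-feasible and $b>1$. For any $m^0\in[\eta,\infty)^\cA$, the sequence \eqref{eq:tuning} is bounded. At each of its accumulation points, \eqref{eq:linear} achieves $(a_b,b)$.
\end{theorem}
\begin{IEEEproof}
Firstly, we show that
\begin{equation}\label{eq:claim}
m_i\le\max\{\eta,\|v_i\|\}\ \ \forall i\in\cA\ \Longrightarrow\ \max_j\|v_j\|\le a_b\delta .
\end{equation}
By Lemma \ref{lem:max}, $W:=\max_j\|w_j\|$ is attained at some $i\in\cA$ with
\[
\frac{b\rho_i}{m_i}\langle w_i,v_i\rangle\le-\langle w_i,r_i^\ast\rangle\le\rho_iW .
\]
If $\|v_i\|\le\eta$, then $W\le\eta+\delta=(a_b-1)\delta$. Otherwise $\langle w_i,v_i\rangle\le W\|v_i\|/b$, and therefore
\[
\delta^2\ge\|v_i-w_i\|^2\ge\|v_i\|^2-\tfrac2bW\|v_i\|+W^2\ge(1-b^{-2})W^2 .
\]
Again $W\le(a_b-1)\delta$. Since $\|v_j\|\le W+\delta$, \eqref{eq:claim} follows.

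Secondly, consider
\[
\Phi(v,m):=\E\big[\tfrac12v^\top\cL v+\xi^\top v\big]+\frac b2\sum_{i\in\cA}\rho_i\Big(\frac{\|v_i\|^2}{m_i}+m_i\Big).
\]
Its minimizer over $v$ is $v(m)$. Its unique minimizer over $m_i\ge\eta$ is $\max\{\eta,\|v_i\|\}$. Hence the continuous function $\phi(m):=\Phi(v(m),m)$ decreases under \eqref{eq:tuning}, and strictly so unless $m$ is a fixed point. Substituting $\xi=r^\ast-\cL v^\ast$ and using $2|\langle r_i^\ast,v_i\rangle|\le\rho_i(\|v_i\|^2/m_i+m_i)$ gives
\[
\phi(m)\ge-\tfrac12\E[v^{\ast\top}\cL v^\ast]+\frac{b-1}2\sum_{i\in\cA}\rho_im_i .
\]
Thus $m^t$ is bounded and $\phi(m^t)$ converges. The update is continuous, so every accumulation point is a fixed point. At a fixed point, \eqref{eq:claim} applies and $\|r_i\|=b\rho_i\|v_i\|/m_i\le b\rho_i$.
\end{IEEEproof}

\begin{remark}{\bf (Time-varying demand)}.
For resistive lines and exact current tracking, the grid obeys $C\dot v=-\cL v+r-\xi$. Suppose that $(\xi,v^\ast,r^\ast)$ is a stationary, mean-square continuous solution that meets the rms band and the budgets. It may even anticipate the demand. Then some linear droop \eqref{eq:linear} still achieves $(a_b,b)$ in the stationary regime. Indeed, stationarity gives $\langle w_i,\dot w_i\rangle=0$, so Lemma \ref{lem:max} with $F(x)=x^2/2$, and hence \eqref{eq:claim}, remain valid. By Brouwer's theorem, there is an $m$ such that each $m_i$ is the projection of $\|v_i(m)\|$ onto $[\eta,a_b\delta]$. By \eqref{eq:claim}, the band is met and $\|v_i\|\le m_i$, so $\|r_i\|\le b\rho_i$.
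\end{remark}

\subsection{Hard voltage band and log-concave demand}
For the rest of this section, the instance is hard-feasible and all $\rho_i$ are positive. We measure voltages in units of $\delta$, so that $\delta=1$.

Let $P:=\diag(\rho_1,\dots,\rho_n)$. For $\mu>0$ and $S\subseteq\cV$, put $G_S:=[(\cL+\mu P)_{SS}]^{-1}$. The Neumann series of these diagonally dominant matrices shows that $0\le G_S\le(G_\cV)_{SS}$. Moreover, $Q_\mu:=\mu G_\cV P$ is row-stochastic, since $\cL\one=0$. Define the seminorms
\[
\cN_{\mu i}(\xi):=\max_{S\ni i}|(G_S\xi_S)_i| .
\]
They bound the voltages under nonlinear droop, and they are in turn bounded by any feasible policy.

\begin{lemma}{\bf (Comparison)}.\label{lem:comp}
The following statements hold:
\begin{itemize}
\item[(a)] Let $\beta_i=\rho_i\beta$ for all $i$, where $\beta$ is regular and, for some $x_0\ge0$, satisfies $\beta(x)\ge\mu(x-x_0)$ for all $x\ge x_0$ in its domain. Then $|v_i|\le x_0+\cN_{\mu i}(\xi)$.
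\item[(b)] $\cN_{\mu i}(\xi)\le2+Y_i$, where $\|Y_i\|\le1/\mu$.
\item[(c)] If $\|\xi_j\|\le\Gamma\rho_j$ for all $j$, then $\|\cN_{\mu i}(\xi)\|\le\Gamma/\mu$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For part (a), let $z:=v-x_0\one$ and $S:=\{j:z_j>0\}$. For $j\in S$, \eqref{eq:balance} gives $(\cL z)_j+\mu\rho_jz_j\le-\xi_j$. Since $\cL_{SS^c}z_{S^c}\ge0$, we obtain $(\cL+\mu P)_{SS}z_S\le-\xi_S$, and so $z_S\le-G_S\xi_S$. This bounds $v_i$ from above. The lower bound follows because $\beta$ is odd.

For part (b), every $x\in\R^n$ satisfies
\[
G_S(\cL x)_S=x_S-\Theta x,\quad\Theta x:=G_S(\mu P_{SS}x_S-\cL_{SS^c}x_{S^c}).
\]
The matrix $\Theta$ is nonnegative, and $x=\one$ shows that $\Theta\one=\one$. Hence $|G_S(\cL v^\ast)_S|\le2\cdot\one$. As $\xi=r^\ast-\cL v^\ast$, the claim holds with
\[
Y:=G_\cV|r^\ast|=\mu^{-1}Q_\mu P^{-1}|r^\ast| .
\]
Part (c) follows likewise from $\cN_{\mu i}(\xi)\le(G_\cV|\xi|)_i$.
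\end{IEEEproof}

We use Borell's lemma \cite{Borell} in the following form. If $\xi$ has a log-concave distribution (not necessarily centered or nondegenerate), $\cN$ is a seminorm, $s>0$ and $q,t\ge1$, then
\begin{equation}\label{eq:borell}
\Prob(\cN(\xi)>s)\le\tfrac1{1+q}\ \Rightarrow\ \Prob(\cN(\xi)>ts)\le q^{-\frac{t+1}2}.
\end{equation}
Thus a constant amount of extra band raises a small probability to a higher power. This allows the slope of the droop curve to be squared at each step.

Given $b>1$ and $\Gamma\ge2$, let $\epsilon:=\min\{1,(b-1)/4\}$ and $M:=(1800/\epsilon^2)^2$. Put $\mu_0:=\epsilon$, $x_0:=0$, $x_1:=10(2+1/\epsilon)\log_3M$ and, for $j\ge1$,
\[
\mu_j:=M^{2^{j-1}},\quad d_j:=\min\{1,\Gamma\mu_j^{-1/6}\},\quad x_{j+1}:=x_j+15d_j .
\]
Let $\beta$ be the odd continuous function with slope $\mu_j$ on $[x_j,x_{j+1}]$, and let $a:=\lim_jx_j$.

\begin{theorem}{\bf (Doubly exponential droop)}.\label{th:loglog}
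The curve $\beta$ is regular on $(-a,a)$, and
\[
a\le15\log_2\log_2\Gamma+c(b).
\]
The scheme $\beta_i=\rho_i\beta$ achieves $(a,b)$ with a hard band on every hard-feasible instance with positive budgets, log-concave $\xi$ and $\|\xi_i\|\le\Gamma\rho_i$ for all $i$.
\end{theorem}
\begin{IEEEproof}
Since $\log_2M>21$, at most $1+\log_2\log_2\Gamma$ indices $j\ge1$ have $\mu_j\le\Gamma^{12}$. The others have $d_j\le\mu_j^{-1/12}$, and these terms sum to less than $1$. Hence $a\le x_1+30+15\log_2\log_2\Gamma$. As $\mu_jd_j\ge1$, the curve is unbounded, and so it is regular. In particular, $|v_i|<a$ for every $\xi$.

We now show that
\begin{equation}\label{eq:tail}
\Prob(|v_i|>x_j)\le\mu_j^{-5/2},\qquad j\ge1 .
\end{equation}
By Lemma \ref{lem:comp}(b) and Chebyshev's inequality, $\cN_{\mu_0i}(\xi)$ exceeds $2(2+1/\epsilon)$ with probability at most $1/4$. Then \eqref{eq:borell} with $q=3$ and $t=5\log_3M$, together with Lemma \ref{lem:comp}(a), gives \eqref{eq:tail} for $j=1$.

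Next, let $j\ge1$. If $d_j=1$, Lemma \ref{lem:comp}(b) bounds $\Prob(\cN_{\mu_ji}(\xi)>3d_j)$ by $\mu_j^{-2}$. If $d_j<1$, Lemma \ref{lem:comp}(c) bounds it by $\mu_j^{-5/3}/9$. Both numbers are at most $1/(1+\mu_j^{5/3})$. Lemma \ref{lem:comp}(a), applied at the threshold $x_j$, and \eqref{eq:borell} with $t=5$ yield
\[
\Prob(|v_i|>x_j+15d_j)\le\mu_j^{-5}=\mu_{j+1}^{-5/2}.
\]
This proves \eqref{eq:tail}.

The nonlinear part $\zeta_i:=\beta(v_i)-\epsilon v_i$ vanishes if $|v_i|\le x_1$. If $x_j<|v_i|\le x_{j+1}$ with $j\ge1$, then $|\zeta_i|\le15\sum_{l=1}^j\mu_l\le30\mu_j$. By \eqref{eq:tail},
\[
\|\zeta_i\|^2\le900\sum_{j\ge1}\mu_j^{-1/2}\le1800M^{-1/2}=\epsilon^2 .
\]
Finally, \eqref{eq:w} reads $(\cL+\epsilon P)w=-P(\epsilon v^\ast+\zeta)-r^\ast$, so that
\[
-P^{-1}r=\epsilon v^\ast+\zeta-Q_\epsilon(\epsilon v^\ast+\zeta+P^{-1}r^\ast).
\]
Since $Q_\epsilon$ is row-stochastic, $\|r_i\|/\rho_i\le1+4\epsilon\le b$.
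\end{IEEEproof}

By Proposition \ref{prop:stab}, voltages that start inside the enlarged band also remain in it during the transient. The constants in Theorem \ref{th:loglog} are large and have not been optimized. The theorem identifies the order of growth.

\subsection{Hard voltage band and arbitrary demand}
Without log-concavity we use exponential curves, in the spirit of the exponential prices of online routing \cite{Awerbuch}. Now let $\epsilon:=(b-1)/(4b)$, $\gamma:=\ln(1+\epsilon)$ and $\lambda:=(1+\epsilon)/(1-\epsilon)$. A direct computation gives $\lambda<2b/(b+1)<b$.

\begin{lemma}{\bf (Insensitivity to bounded shifts)}.\label{lem:sinh}
Let $X,X'$ be bounded random variables with $|X-X'|\le1$, and put $s:=\sinh\gamma X$ and $\theta:=\sinh\gamma X'$. If $\langle s+y,\theta\rangle\le0$, then $1+\|s\|\le\lambda(1+\|y\|)$.
\end{lemma}
\begin{IEEEproof}
The addition formula gives $|s-\theta|\le(e^\gamma-1)\cosh\gamma X'\le\epsilon(1+|\theta|)$. The hypothesis then implies $\|\theta\|\le\|y\|+\epsilon(1+\|\theta\|)$, i.e., $(1-\epsilon)(1+\|\theta\|)\le1+\|y\|$. Also $1+\|s\|\le(1+\epsilon)(1+\|\theta\|)$, and the claim follows.
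\end{IEEEproof}

Consider $\beta_i(x)=k_i\sinh\gamma x$ with $k_i>0$, and write $s_i:=\sinh\gamma v_i$. Evaluating \eqref{eq:balance} where $v$ is largest and where it is smallest shows that
\begin{equation}\label{eq:sup}
\max_j|s_j|\le\max_j|\xi_j|/k_j .
\end{equation}

\begin{theorem}{\bf (Exponential droop)}.\label{th:log}
Let $b>1$ and $\Gamma\ge2$. Let the instance be hard-feasible, with positive budgets and $|\xi_i|\le\Gamma\rho_i$ almost surely for all $i$. Then there are gains $k_i>0$ for which $\beta_i(x)=k_i\sinh\gamma x$ achieves $(\gamma^{-1}\ln(17\Gamma^2),b)$ with a hard band.
\end{theorem}
\begin{IEEEproof}
Let $k_i=b\rho_i/m_i$ with $m\in[1,8\Gamma]^n$. By \eqref{eq:sup}, $|s_j|\le8\Gamma^2$, which gives the voltage bound. The steady-state is unique and uniformly bounded, so $\|s_i\|$ is continuous in $m$. By Brouwer's theorem, we may choose $m$ such that each $m_i$ is the projection of $\|s_i\|$ onto $[1,8\Gamma]$.

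Take $i$ from Lemma \ref{lem:max} with $F(x)=\cosh\gamma x$. Then $\langle s_i+r_i^\ast/k_i,\sinh\gamma w_i\rangle\le0$, and Lemma \ref{lem:sinh} gives $1+\|s_i\|\le\lambda(1+m_i/b)$. If $\|s_i\|\ge1$, then $m_i\le\|s_i\|$ and
\[
\lambda\ge\frac{1+\|s_i\|}{1+\|s_i\|/b}\ge\frac{2b}{b+1},
\]
which is false. Hence $\|s_i\|<1$ and $\E\cosh\gamma v_i\le2$.

A shift of $x$ by at most $1$ multiplies $\cosh\gamma x$ by at most $e^\gamma\le2$. Therefore, for all $j$,
\[
\E|s_j|\le2\,\E\cosh\gamma w_j\le2\,\E\cosh\gamma w_i\le8 .
\]
Together with $|s_j|\le8\Gamma^2$, this yields $\|s_j\|\le8\Gamma$. Thus $\|s_j\|\le m_j$ and $\|r_j\|\le b\rho_j$.
\end{IEEEproof}

The gains in Theorem \ref{th:log} depend on the instance. If only the total \eqref{eq:J} matters, neither tuning nor a statistical model is needed.

\begin{proposition}{\bf (Welfare for every demand)}.
Let $b>1$, $\kappa>0$ and $\beta_i(x)=\kappa\pi_i\sinh\gamma x$. For every fixed $\xi$ and every solution $(v^\ast,r^\ast)$ to \eqref{eq:balance} with $\max_i|v_i^\ast|\le1$,
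\begin{align*}
\sqrt{J(r)}&\le b\sqrt{J(r^\ast)}+(b-1)\kappa\Big(\tfrac12\sum\nolimits_i\pi_i\Big)^{1/2},\\
\max_i|v_i|&\le\gamma^{-1}\arsinh\max_j\frac{|\xi_j|}{\kappa\pi_j}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
Summing over the lines gives $\sum_i(\cL w)_i\sinh\gamma w_i\ge0$. By \eqref{eq:w}, Lemma \ref{lem:sinh} applies on $\cV$, with probabilities proportional to $\pi_i$ and with $y_i=r_i^\ast/(\kappa\pi_i)$. This gives the first bound, and the second is \eqref{eq:sup}.
\end{IEEEproof}

\section{Worst-Case Grids}\label{sec:lower}
We now show that Theorem \ref{th:rms} is exact and that Theorems \ref{th:loglog} and \ref{th:log} have the optimal order. All the grids below are radial and have $\one^\top\xi=0$, so that knowing the total imbalance does not help.

\subsection{Rms voltage band}
\begin{theorem}{\bf (Exact frontier)}.\label{th:rmslow}
Suppose that, on every radial rms-feasible instance with Gaussian $\xi$ and $\one^\top\xi=0$, some droop scheme achieves $(a,b)$. Then $b>1$ and $a\ge a_b$, i.e., \eqref{eq:frontier} holds.
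\end{theorem}
\begin{IEEEproof}
It suffices to treat $b>1$, because $b$ can always be increased and $a_b\to\infty$ as $b\downarrow1$. Put $\sigma:=1/b$ and $\tau:=\sqrt{1-\sigma^2}$. Let $N$ be large, and let $g_0,\dots,g_N$ be independent standard Gaussian variables.

\emph{Step 1: the instance.} A hub $\mathsf h$ is joined to a node $\mathsf z$ by a unit resistance. For $j=0,\dots,N$, a path $\mathsf h$--$j'$--$j$ has total resistance $R_j$, of which $N^{-2}$ lies between $j'$ and $j$. Set
\begin{align*}
R_0&=1,&r_0^\ast&=-Ng_0,&o_0&=Ng_0,\\
R_j&=N^{-1/2},&r_j^\ast&=g_0,&o_j&=\tau g_0+\sigma g_j\quad(j\ge1).
\end{align*}
Let $r^\ast=0$ at all other nodes, and let
\[
v_{\mathsf h}^\ast=0,\ \ v_{\mathsf z}^\ast=-g_0,\ \ v_j^\ast=o_j+R_jr_j^\ast,\ \ v_{j'}^\ast=v_j^\ast-N^{-2}r_j^\ast .
\]
Define $\xi:=r^\ast-\cL v^\ast$, $\rho_i:=\|r_i^\ast\|$ and $\delta:=1+N^{-1/2}$. The instance is rms-feasible, $\one^\top\xi=0$, and $\xi$ determines $g$. The flexible nodes are $0,\dots,N$. They have $\xi_j=0$, so their graphs $\beta_j$ are deterministic.

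\emph{Step 2: the steady-state.} Let a scheme achieve $(a,b)$, and put $A:=a\delta$ and $y:=v_{\mathsf h}$. By \eqref{eq:w},
\begin{equation}\label{eq:star}
v_{\mathsf z}=y-g_0,\qquad v_j-R_jr_j=y+o_j,\qquad\sum_{j=0}^Nr_j=0 .
\end{equation}
Since $\beta_j$ is maximal monotone, the middle equation and $-r_j\in\beta_j(v_j)$ give $-r_j=\psi_j(y+o_j)$, where $\psi_j:\R\to\R$ is nondecreasing and $R_j^{-1}$-Lipschitz. The steady-states correspond to the roots $y$ of $\sum_j\psi_j(y+o_j)$. We select
\[
y=\inf\Big\{x:\sum\nolimits_j\psi_j(x+o_j)\ge0\Big\}.
\]
This function of $o$ is nonincreasing in each $o_j$, and it decreases by $t$ when all $o_j$ increase by $t$. It is therefore finite everywhere or nowhere. It is not $+\infty$, since roots exist. It is not $-\infty$, since the roots would then fill a half-line and some steady-state would violate the band. Hence $y$ is a root and a Lipschitz function of $g$. Writing $\partial_k$ for $\partial/\partial g_k$, we also have $\partial_0y\le-\tau$ almost everywhere.

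By the chain rule for Lipschitz functions \cite{Ziemer}, almost everywhere $\nabla r_j=-\mu_j\nabla(y+o_j)$ with $0\le\mu_j\le R_j^{-1}$. Here $\mu_j=\psi_j'(y+o_j)$ where this derivative exists, and $\mu_j=0$ elsewhere. Put $B:=\sum_{j=0}^N\mu_j$, and set $\mu_j/B:=0$ if $B=0$. The last equation in \eqref{eq:star} gives $B\nabla y=-\sum_j\mu_j\nabla o_j$. It follows that
\begin{subequations}
\begin{align}
-\partial_0y&\ge\tau+(N-\tau)\mu_0/B\label{eq:d1}\\
-\partial_0r_0&=\mu_0(N+\partial_0y)\le N\mu_0\label{eq:d2}\\
-\partial_jr_j&=\sigma\mu_j(1-\mu_j/B),\qquad j\ge1.\label{eq:d3}
\end{align}
\end{subequations}
Below we use Gaussian integration by parts: $\langle g_k,f\rangle=\E\,\partial_kf$ for Lipschitz $f$.

\emph{Step 3: the band forces steep curves.} By \eqref{eq:star}, $r_0+Ng_0=v_0-y$, which has norm at most $2A$. Hence $-\langle g_0,r_0\rangle\ge N\alpha$, where $\alpha:=1-2A/N>0$. By \eqref{eq:d2}, $\E\mu_0\ge\alpha$. Since $\mu_0\le1$, the Cauchy--Schwarz inequality gives $\alpha^2\le\E[\mu_0/B]\,\E B$. On the other hand, $A\ge-\langle g_0,v_{\mathsf z}\rangle=1-\E\,\partial_0y$. With \eqref{eq:d1}, we obtain
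\begin{equation}\label{eq:steep}
(A-1-\tau)\,\E B\ge(N-\tau)\alpha^2 .
\end{equation}

\emph{Step 4: the budgets forbid steep curves.} The efforts sum to zero, so $N^{-1}\sum_{j\ge1}\langle g_0,r_j\rangle\ge\alpha$. From \eqref{eq:d3}, $\mu_0\le1$ and $\mu_j\le\sqrt N$,
\[
-\sum_{j\ge1}\langle g_j,r_j\rangle\ge\sigma(\E B-1-\sqrt N).
\]
Bessel's inequality gives $\langle g_0,r_j\rangle^2+\langle g_j,r_j\rangle^2\le b^2$ for $j\ge1$. Averaging over $j$ and using Jensen's inequality,
\begin{equation}\label{eq:flat}
\sigma(\E B-1-\sqrt N)\le N\sqrt{b^2-\alpha^2}.
\end{equation}
We combine \eqref{eq:steep} with \eqref{eq:flat} and let $N\to\infty$. This yields
\[
a-1\ge\tau+\frac{\sigma}{\sqrt{b^2-1}}=\frac b{\sqrt{b^2-1}},
\]
as claimed.
\end{IEEEproof}

\subsection{Hard voltage band}
We use a feeder whose lines become rapidly weaker. A planner can move the upstream voltages to make room for a rare downstream imbalance. Under droop, the upstream prosumers barely notice that imbalance.

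The feeder is a path with nodes $0,\dots,2H$. For $l=1,\dots,H$, both lines at node $2l-1$ have conductance $c_l:=(16H^3)^{-l}$. Given square-integrable random variables $D_1,\dots,D_H$ and numbers $\eta_1\ge\dots\ge\eta_H>0$, let $\xi_0=0$, $\rho_0=1$ and
\[
\xi_{2l-1}=-\xi_{2l}=c_lD_l,\qquad\rho_{2l-1}=\rho_{2l}=c_l\eta_l .
\]
Put $T_l:=\sum_{k\ge l}|D_k|$ and $Z_l:=v_{2l}-v_0$.

\begin{lemma}{\bf (Tapered feeder)}.\label{lem:feeder}
The instance is hard-feasible if $\E[D_l^2\mathbf 1\{T_l>\delta\}]\le\eta_l^2$ for all $l$. If a droop scheme achieves $(a,b)$ with a hard band and $a\delta<H/4$, then $Z_H<H/2$ almost surely, and the following statements hold:
\begin{itemize}
\item[(a)] $Z_l=Z_{l-1}+D_l+U_l$, where $\|U_l\|\le4b\eta_l$.
\item[(b)] Outside a null set, any two realizations with the same $D_1,\dots,D_l$ have values of $Z_l$ that differ by at most $1/4$.
\end{itemize}
\end{lemma}
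\begin{IEEEproof}
For feasibility, take $v_0^\ast=v_1^\ast=0$ and
\[
v_{2l}^\ast=v_{2l+1}^\ast=\sum_{k\le l}D_k\mathbf 1\{T_k\le\delta\},
\]
omitting the index $2H+1$. As $T_k$ is nonincreasing in $k$, we have $|v_i^\ast|\le\delta$. Moreover, $r_0^\ast=0$ and $r_{2l-1}^\ast=-r_{2l}^\ast=c_lD_l\mathbf 1\{T_l>\delta\}$, so the budgets are met.

The bound on $Z_H$ is immediate. For part (a), let $F_k:=\sum_{i\ge k}r_i$. Summing \eqref{eq:balance} over $i\ge k$ gives
\begin{align*}
F_{2l-1}&=c_l(v_{2l-1}-v_{2l-2}),\\
F_{2l}&=c_l(v_{2l}-v_{2l-1}-D_l).
\end{align*}
Hence $U_l=(F_{2l-1}+F_{2l})/c_l$. Since $\sum_{k>l}c_k\le c_l/15$, we get $\|U_l\|\le(3+4/15)b\eta_l$.

For part (b), we may assume $1\le l<H$. Let $\tilde v$ be the difference of the two voltage vectors, so that $|\tilde v_i|\le H/2$. The nodes $i\le2l$ have the same imbalance, and hence the same graph $\beta_i$, in both realizations. Monotonicity gives $\tilde v_i(\cL\tilde v)_i\le0$ at these nodes. Summing over them,
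\[
c_l\sum_{i=1}^{2l}(\tilde v_i-\tilde v_{i-1})^2\le c_{l+1}\tilde v_{2l}(\tilde v_{2l+1}-\tilde v_{2l})\le\frac{c_{l+1}H^2}2 .
\]
By the Cauchy--Schwarz inequality, $(\tilde v_{2l}-\tilde v_0)^2\le H^3c_{l+1}/c_l=1/16$.
\end{IEEEproof}

\begin{theorem}{\bf (Optimal orders)}.\label{th:hardlow}
Let $b>1$ and $\Gamma\ge2$. In each of the following cases there is a hard-feasible instance with positive budgets on which no droop scheme achieves $(a,b)$ with a hard band, unless $a$ satisfies the stated bound:
\begin{itemize}
\item[(a)] $\xi$ is Gaussian with $\|\xi_i\|\le\Gamma\rho_i$, and
\[
a\ge\tfrac1{96}\log_2\log_2\Gamma-c(b).
\]
\item[(b)] $|\xi_i|\le\Gamma\rho_i$ almost surely, and
\[
a\ge\frac{\ln\Gamma}{4\ln(23b)}-\frac12 .
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
We use the feeder above. In both parts, the bound is trivial if the chosen $H$ is less than $1$.

For part (a), let $M:=\max\{4,\ln(16b)\}$, $h_l:=M4^l$ and $H:=\lfloor\log_4(\ln\Gamma/(2M))\rfloor$. Let $D_l:=g_l/\sqrt{h_l}$ with independent standard Gaussian $g_l$, and set $\eta_l:=e^{-2h_l}$ and $\delta:=12$. Then $\|\xi_i\|/\rho_i\le e^{2h_H}\le\Gamma$.

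Since $\sqrt{h_l}\,T_l/2=\sum_{k\ge l}2^{l-k-1}|g_k|$, and the weights sum to at most $1$, Jensen's inequality gives
\[
\E e^{h_lT_l^2/16}\le\E e^{g_1^2/4}=\sqrt2 .
\]
Thus $\Prob(T_l>12)\le\sqrt2e^{-9h_l}$. By the Cauchy--Schwarz inequality and $h_l\ge16$, we have $\E[D_l^2\mathbf 1\{T_l>12\}]\le e^{-4h_l}$. The instance is therefore hard-feasible.

Suppose that $12a<H/4$, and put $\omega_l:=\Prob(Z_l\ge l/2)$, so that $\omega_0=1$. Obtain $D'$ from $D$ by independently resampling $D_l,\dots,D_H$. By Lemma \ref{lem:feeder}, the three conditions
\[
Z_{l-1}(D')\ge\tfrac{l-1}2,\qquad D_l\ge1,\qquad U_l\ge-\tfrac14
\]
together imply $Z_l(D)\ge l/2$ almost surely. The first two are independent, and $\Prob(D_l\ge1)\ge2e^{-h_l}$ because $h_l\ge16$. The third fails with probability at most $256b^2\eta_l^2\le e^{-2h_l}$. Therefore
\[
\omega_l\ge2e^{-h_l}\omega_{l-1}-e^{-2h_l}.
\]
As $2h_{l-1}=h_l/2$, induction gives $\omega_l\ge e^{-2h_l}$. In particular $\omega_H>0$, which contradicts $Z_H<H/2$. Hence $a\ge H/48$, concluding the proof of part (a).

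For part (b), let $q:=1/(512b^2)$ and $H:=\lfloor\ln\Gamma/\ln(23b)\rfloor-1$. Let $X\in\{0,\dots,H\}$ satisfy $\Prob(X\ge l)=q^l$ for $l\le H$. Set $D_l:=\mathbf 1\{X\ge l\}$, $\eta_l^2:=q^{l+1}$ and $\delta:=1$. Then $|\xi_i|/\rho_i\le(23b)^{H+1}\le\Gamma$. Since $\{T_l>1\}=\{X>l\}$, the instance is hard-feasible.

Suppose that $a<H/4$. As $\Prob(X=l)\ge q^l/2$, Lemma \ref{lem:feeder}(a) gives $|U_l|\le4b\sqrt{2q}=1/4$ on $\{X=l\}$. The realizations $X=l$ and $X=l-1$ share $D_1,\dots,D_{l-1}$. By Lemma \ref{lem:feeder}(b),
\[
Z_l|_{X=l}\ge Z_{l-1}|_{X=l}+\tfrac34\ge Z_{l-1}|_{X=l-1}+\tfrac12 .
\]
Thus $Z_H\ge H/2$ on $\{X=H\}$, a contradiction. Hence $a\ge H/4$, concluding the proof of part (b).
\end{IEEEproof}

\section{Conclusions and Future Research}\label{sec:conclusions}
For linear DC grids at the steady-state, we have determined the worst-case loss of monotone droop with respect to centralized control. With an rms band, the loss is described exactly by \eqref{eq:frontier}. Each prosumer can reach this guarantee from its own budget and its own voltage, and neither nonlinear curves nor knowledge of the grid improves it. With a hard band, no constant factor suffices. The optimal factor grows as $\log\log\Gamma$ for log-concave demand and as $\log\Gamma$ for arbitrary bounded demand. All these guarantees hold for each prosumer separately, so they do not depend on how individual motives are weighed against each other.

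Several questions remain open. The worst-case grids have correlated imbalances and very unequal lines, and the loss on a particular grid may be much smaller. The constants for hard bands are far from practical values. The rule \eqref{eq:tuning} uses exact rms values, and its behavior with finitely many samples has not been analyzed. Finally, it would be valuable to include generation limits, constant-power loads, and budgets that evolve as prosumers influence each other.

\end{document}
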